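# Score Debiasing to Every Order: Minimax Density Estimation via Extrapolated Mean Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-debiased kernel density estimation moves each sample a short distance along the score and then applies an ordinary Gaussian kernel. One such step improves the mean integrated squared error from $n^{-4/(4+d)}$ to $n^{-8/(8+d)}$. We determine whether further steps improve it again when all scores are estimated from the data. Plain iteration does not: on a two-component Gaussian mixture, no sequence of boundedly many steps at comparable scales beats $n^{-8/(8+d)}$. Extrapolation does. We run $k$ mean-shift steps for each $k\le m$ and take a fixed affine combination of the resulting positions. The output is still an equal-weight mixture of $n$ Gaussians, and it attains the minimax rate $n^{-2s/(2s+d)}$ in every dimension and for every smoothness $s\le 2m+2$. The bound is non-asymptotic, has no logarithmic factor, and requires neither a lower bound on the density nor clipping of the scores.

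## 1 Introduction

The Gaussian kernel density estimator (KDE) is the simplest generative model: pick a training point and add noise of standard deviation $h$. Its bias has order $h^2$ however smooth the target is, so its mean integrated squared error (MISE) stalls at $n^{-4/(4+d)}$. Higher-order kernels reach the minimax rate, but they take negative values and the mixture structure is lost. *Data sharpening* keeps the kernel and moves the points instead (Samiuddin and El-Sayyad, 1990; Choi and Hall, 1999). In the score-debiased KDE of Epstein et al. (2025), each point takes one step of size $h^2/2$ along the score, and the MISE becomes $n^{-8/(8+d)}$. That rate is proved for an exact score. The authors also test an iterated, data-driven version, and leave multi-step and higher-order schemes open.

We ask whether steps along KDE scores can exploit more than four derivatives. The restriction to these steps is natural: each is a mean-shift update, or equivalently a Gaussian self-attention layer, and costs $O(n^2d)$ operations. Arbitrary order is known for univariate sharpening maps built from pilot estimates of higher derivatives (Hall and Minnotte, 2002), but that construction does not answer the question.

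There are two difficulties. The bias of a step is nonlinear in the density, and one part of it cannot be cancelled by other steps in the same sequence. Also, after one step every point depends on every other, through ratios whose denominators are small in the tails. The paper makes four contributions.

1. **A barrier for iteration.** On one fixed Gaussian mixture, every bounded sequence of score steps has MISE at least $cn^{-8/(8+d)}$. This holds even with negative step sizes, several bandwidths per step, and oracle tuning (Theorem 4.3).

2. **A scheme of every order.** An explicit affine combination of $m$ mean-shift runs has bias $O(h^{2m+2})$ in every dimension (Proposition 3.2).

3. **Minimax risk on all of $\mathbb R^d$.** The resulting estimator satisfies a pointwise bias–variance bound for every $n$, including in the tails. It is minimax in $L^2$ and in total variation, and a held-out choice of $(m,h)$ adapts to all $s>0$ in total variation (Theorem 4.1, Corollary 4.2).

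4. **Global stability.** Both risk bounds follow from a deterministic Lipschitz estimate comparing an arbitrary point cloud with an evenly spread reference measure. The two need not be close (Theorem A.4).

## 2 Problem formulation and background

**Estimation task.** We observe i.i.d. points $X_1,\dots,X_n$ with density $f$ on $\mathbb R^d$ and empirical measure $\mu_n$. Let $G_v$ be the $\mathcal N(0,vI_d)$ density. The KDE score of a nonzero measure $\mu$ is

$$
S_v[\mu](x)=\nabla\log(G_v*\mu)(x)=\frac{\int (y-x)\,G_v(x-y)\,\mu(dy)}{v\int G_v(x-y)\,\mu(dy)} .\tag{1}
$$

**Sharpening schemes.** A *step* at bandwidth $h$ pushes the current measure $\mu$ forward by

$$
x\longmapsto x+\frac{h^2}{2}\sum_r a_r\,S_{v_rh^2}[\mu](x).\tag{2}
$$

Each pair $(a_r,v_r)\in\mathbb R\times(0,\infty)$ is a *head*. A *chain* is a finite sequence of steps. A *scheme* consists of finitely many chains, all started from $\mu$, and real weights $c_k$ summing to one. If $T^{\mu}_{[k]}$ is the composite map of the $k$th chain, set

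$$
Z^\mu=\sum_k c_kT^\mu_{[k]},\qquad \Phi_h[\mu]=G_{h^2}*(Z^\mu_\#\mu).
$$

The estimator is $\Phi_h[\mu_n]$. Whatever the signs of the parameters, it is an equal-weight mixture of $n$ Gaussians.

A scheme is *sequential* if it has one chain. Iterated score-debiased KDE and Gaussian blurring mean shift are sequential. A scheme is *$A$-bounded* if the numbers of chains, steps and heads, and all of $|c_k|,|a_r|,v_r,1/v_r$, are at most $A$.

**Smoothness.** For $s,L>0$, call $f$ *$(s,L)$-regular at $x$* if there is a polynomial $P(y)=f(x)+\sum_{1\le|\alpha|<s}p_\alpha y^\alpha$ with

$$
|f(x+y)-P(y)|\le L|y|^se^{|y|}\quad(y\in\mathbb R^d),\qquad |p_\alpha|\le L^{|\alpha|/s}f(x)^{1-|\alpha|/s}.\tag{3}
$$

The first condition is local Hölder smoothness. The second is a pointwise form of the flatness condition of Ray and Schmidt-Hieber (2017). Every bounded $s$-Hölder density satisfies (3), for some $L$, wherever it is positive.

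Let $\mathcal F(s,\Lambda)$ be the set of densities that are $(s,L(x))$-regular at every $x$, for a measurable envelope $L$ with

$$
\int\big(L^2+\sqrt L+\sqrt f\big)\le\Lambda .
$$

For example, suppose $f$ is smooth, $f\le Ce^{-2|x|}$, and each ratio $|\partial^\alpha f|/f$ grows at most polynomially. Taylor's formula then gives (3) for every $s$, with $L(x)=C_se^{-|x|}$. This covers finite Gaussian mixtures. Densities that vanish are also allowed, such as multiples of $(1-|x|^2)_+^a$ with $a\ge s$.

## 3 Sharpening as a discretized backward heat flow

Convolution with $G_{h^2}$ runs the equation $\partial_t\rho=\frac12\Delta\rho$ for time $h^2$. Transport along $\frac12\nabla\log\rho$ formally runs it backward, and (2) is an Euler step for that transport with a smoothed score. The backward equation generally has no solution, so we use only its Taylor coefficients at time zero.

Let $\mathcal R$ be the set of bounded smooth functions with bounded derivatives of all orders and positive infimum. They serve as local models of $f$. For $p\in\mathcal R$ and $\ell=\log p$, put

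$$
Q[p]=\operatorname{div}\big(p\nabla(\Delta\ell+|\nabla\ell|^2)\big),\qquad
D[p]=\operatorname{div}\big(p\nabla(\Delta\ell+\tfrac12|\nabla\ell|^2)\big).
$$

**Proposition 3.1 (Bias of a single chain).** *Consider a sequential scheme whose $l$th step has heads $(a_{lr},v_{lr})$. Put $\bar a_l=\sum_ra_{lr}$ and*

$$
\kappa_1=\tfrac12\Big(1-\sum_l\bar a_l\Big),\qquad \kappa_2=\tfrac14\sum_{l,r}a_{lr}v_{lr},\qquad \kappa_3=\tfrac18\sum_l\bar a_l^{\,2}.
$$

*For $p\in\mathcal R$, as $h\to0$,*

$$
\Phi_h[p]=p+\kappa_1h^2\Delta p+h^4\big(\tfrac12\kappa_1^2\Delta^2p-\kappa_2Q[p]-\kappa_3D[p]\big)+O(h^6),
$$

*uniformly on $\mathbb R^d$ and over $A$-bounded schemes.*

*Proof.* See Appendix B.2. ∎

The term $Q$ comes from smoothing the score, and negative steps can remove it. The term $D$ is the Euler error. Its coefficient is a sum of squares, which cannot vanish when $\kappa_1=0$. This causes the barrier.

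Now let the $k$th chain consist of $k$ single-head steps with $a=v=1/k$. Its leading bias is $-h^4(2Q+D)/(8k)$, which is linear in $1/k$. We extrapolate the particle positions to $1/k=0$ with the Lagrange weights

$$
c_k=\prod_{\substack{1\le j\le m\\ j\ne k}}\frac{k}{k-j},\qquad \sum_{k=1}^mc_kk^{-i}=\mathbf 1_{\{i=0\}}\quad(0\le i<m).\tag{4}
$$

Write $\Phi^{(m)}_h$ for this scheme and $\hat f_{m,h}=\Phi_h^{(m)}[\mu_n]$.

**Proposition 3.2 (Bias of every order).** *For $p\in\mathcal R$ and $0<h\le1$,*

$$
\|\Phi_h^{(m)}[p]-p\|_\infty\le Ch^{2m+2}.
$$

*The constant depends only on $d$, $m$, $\inf p$, and bounds on $p$ and its derivatives.*

*Proof.* See Appendix B.3. ∎

> **Algorithm 1** Extrapolated mean-shift density estimator
>
> **Require:** samples $X_1,\dots,X_n$, bandwidth $h$, index $m\ge1$.
>
> 1. For $k=1,\dots,m$, initialize $z_i^{[k]}\leftarrow X_i$ and repeat $k$ times, simultaneously for all $i$:
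> $$z_i^{[k]}\leftarrow\frac12z_i^{[k]}+\frac12\,\frac{\sum_j\exp\big(-\frac{k}{2h^2}|z_i^{[k]}-z_j^{[k]}|^2\big)z_j^{[k]}}{\sum_j\exp\big(-\frac{k}{2h^2}|z_i^{[k]}-z_j^{[k]}|^2\big)}.$$
> 2. Set $Z_i\leftarrow\sum_kc_kz_i^{[k]}$.
> 3. Return $\hat f_{m,h}(x)=\frac1n\sum_iG_{h^2}(x-Z_i)$.

The algorithm uses $m(m+1)/2$ attention passes, arranged in depth $m$.

As an example, take $m=2$, so that $Z_i=2z_i^{[2]}-z_i^{[1]}$, and put $t=h^2$. On the standard Gaussian law the two chains multiply $x$ by $1-t/2+t^2/2$ and $1-t/2+3t^2/16$, up to $O(t^3)$. Their combination is $1-t/2-t^2/8$, which matches the ideal factor $\sqrt{1-t}$ to second order.

## 4 Minimax recovery and the fourth-order barrier

We now state the guarantees for the empirical estimator. The same sample supplies the points that move and all the scores that move them.

**Theorem 4.1 (Pointwise risk).** *Let $m\ge1$ and $0<s\le2m+2$. There is $C=C(d,m,s)$ such that, if $f$ is $(s,L)$-regular at $x$, then for all $n\ge1$ and $0<h\le1$,*

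$$
\mathbb E\big(\hat f_{m,h}(x)-f(x)\big)^2\le C\left(L^2h^{2s}+\frac{f(x)+Lh^s}{nh^d}\right).
$$

No assumption is made on the local sample size $nh^df(x)$. The bound can therefore be integrated over regions where the estimated scores are unreliable.

**Corollary 4.2 (Minimax and adaptive rates).** *Fix $s>0$ and $\Lambda<\infty$.*

*(i) If $2m+2\ge s$ and $h=n^{-1/(2s+d)}$, then uniformly over $\mathcal F(s,\Lambda)$,*

$$
\mathbb E\|\hat f_{m,h}-f\|_2^2\le Cn^{-2s/(2s+d)},\qquad \mathbb E\|\hat f_{m,h}-f\|_1\le Cn^{-s/(2s+d)} .
$$

*(ii) For $\Lambda\ge\Lambda_0(d,s)$, no estimator improves either rate.*

*(iii) Running Algorithm 1 on half of the sample and selecting $(m,h)$ on the other half gives a single estimator that attains the $L^1$ rate for every $(s,\Lambda)$.*

Both statements are proved in Appendix C. For $m=1$, they show that one empirical step attains MISE $n^{-8/(8+d)}$ on $\mathcal F(4,\Lambda)$. The next theorem, proved in Appendix D, shows that this is the best rate for bounded sequential schemes.

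**Theorem 4.3 (Iteration stops at order four).** *Let $f$ be the density of $\frac12\mathcal N(e_1,I_d)+\frac12\mathcal N(-e_1,I_d)$. For every $A$ there are $c,h_0>0$ such that every $A$-bounded sequential scheme satisfies*

$$
\mathbb E\|\Phi_h[\mu_n]-f\|_2^2\ge c\,n^{-8/(8+d)}\qquad\text{for all }n\ge1,\ 0<h\le h_0 .
$$

The scheme and the bandwidth may depend on $n$ and $f$. On the same density, Algorithm 1 achieves MISE $O(n^{-(4m+4)/(4m+4+d)})$, and this exponent tends to one as $m$ grows.

*Remark (Behaviour at zeros).* Some flatness is needed for a uniform bias $o(h^2)$. If $g=G_{h^2}*\nu$ with $\nu\ge0$, then $\log g+|x|^2/(2h^2)$ is convex. Hence $g(x)g(x+2y)\ge e^{-1}g(x+y)^2$ for $|y|=h$. If $f$ vanishes at $x$ with nonzero Hessian, this rules out $\|g-f\|_\infty=o(h^2)$, wherever the points are placed.

## 5 Related work

**Data sharpening.** Fourth-order sharpening goes back to Samiuddin and El-Sayyad (1990) and, with a mean-shift step in several dimensions, to Choi and Hall (1999). Epstein et al. (2025) formulate it through the score. A recent fourth-order analysis that accounts for estimating the sharpening map appears in arXiv:2612.29394. The closest result to ours is the univariate high-order construction of Hall and Minnotte (2002). Theorem 4.1 uses only Gaussian score steps, holds in every dimension, and controls the tails at finite $n$. To our knowledge, no rate beyond $n^{-8/(8+d)}$ was known for sharpening by such steps. Iterated sharpening does reduce bias in regression, where it acts on the responses (Chang and Braun, 2026).

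**Extrapolation and positive estimators.** The weights (4) are the classical ones for extrapolating Euler's method (Hairer et al., 1993, Section II.9). Extrapolating density values, rather than positions, gives signed kernels (Schucany and Sommers, 1977). These can be corrected into densities (Glad et al., 2003), so the rate in Corollary 4.2 is itself classical. High-order approximation by positive Gaussian mixtures underlies the Bayesian estimators of Kruijer et al. (2010) and Shen et al. (2013), which are minimax up to logarithms. Our envelope $L(x)$ follows their local Hölder classes.

**Mean shift, attention and diffusion.** Identity (1) is due to Fukunaga and Hostetler (1975), and Ilin and Sushko (2026) realize KDE scores by attention. Writing diffusion as transport along the score is standard (Degond and Mustieles, 1990; Song et al., 2021). Liang (2025) undoes Gaussian smoothing with explicit maps built from higher-order scores. Smart et al. (2026) treat looped Gaussian attention as a finite-horizon backward heat flow. They compare it with a Gaussian reference flow by integrating the velocity error against the perturbed measure, and obtain a logarithmic modulus in $W_1$. Lemma A.3 uses the same form of comparison, with a linear bound in a norm that has parametric sampling error.

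## 6 Discussion

At bounded depth, how the steps are combined determines the rate. If each step starts where the last one ended, the Euler errors add with one sign and the order stays at four. Parallel chains allow these errors to be subtracted. The subtraction acts on positions, so the output remains a probability mixture.

**Outlook.** The density $\hat f_{m,h}$ is the output law of an exact variance-exploding diffusion sampler that has memorized the points $Z_i$ and stops at noise level $h$. Memorization is therefore compatible with minimax rates at every smoothness, after finitely many attention passes over the training set. We do not know whether the same holds in Wasserstein distance, or whether fewer passes suffice.

### Limitations

**Constants.** Our constants grow at least exponentially with $d$, and $\sum_k|c_k|$ grows exponentially with $m$. We make no claim about the sample size at which a larger $m$ becomes preferable.

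**Scope of the barrier.** Theorem 4.3 concerns boundedly many steps at scales comparable to $h$. It does not cover depth growing with $n$, widely separated scales, or general learned attention weights.

## Appendix A. Global stability of sharpening schemes

### A.1 Notation and basic objects

Fix an $A$-bounded scheme and write $\Phi(\mu)=\Phi_1[\mu](0)$. Let $\mu^{x,h}$ be $h^{-d}$ times the image of $\mu$ under $z\mapsto(z-x)/h$. If $\mu$ has density $p$, then $\mu^{x,h}$ has density $p(x+h\,\cdot)$. Directly from (1) and (2),

$$
\Phi_h[\mu](x)=\Phi(\mu^{x,h}),\qquad \Phi(\gamma\mu)=\gamma\Phi(\mu)\quad(\gamma>0).\tag{5}
$$

It therefore suffices to study $h=1$.

Put $w(x)=e^{-2|x|}$ and $\psi_q(y)=e^{qy}-1$. Call $\varphi\in C^d(\mathbb R^d)$ *admissible* if $|\partial^\alpha\varphi|\le w$ for all $|\alpha|\le d$. For a signed measure with $\int w\,d|\nu|<\infty$, define

$$
\|\nu\|=\sup_{\varphi\text{ admissible}}\Big|\int\varphi\,d\nu\Big|\le\int w\,d|\nu| .
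$$

A measure $\lambda$ is *$B$-spread* if every ball of radius $B$ has mass at least $1/B$ and every unit ball has mass at most $B$. A density bounded above and below is spread. In this appendix $v\in[1/A,A]$, and constants depend only on $d,A,B$ and, where they appear, $q$ and the order of differentiation.

**Lemma A.1 (Reference flows).** *If $\lambda$ is $B$-spread, then $G_v*\lambda\ge c$, and $S_v[\lambda]$ is bounded with all its derivatives. Every intermediate measure of a chain started from $\lambda$ is $C$-spread. The displacements of all intermediate maps, and of $Z^\lambda$, are bounded with all their derivatives.*

*Proof.* The lower mass bound gives $G_v*\lambda\ge c$. The upper mass bound gives $|\partial^\alpha G_v|*\lambda\le C$. The claim about the score follows.

A step thus moves every point by at most $C$. Under the image measure, balls of radius $B+C$ have mass at least $1/B$ and unit balls have bounded mass. Induct on the steps, using the chain rule. For $Z^\lambda$, use $\sum_kc_k=1$. ∎

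### A.2 Comparing scores

The first step of the next proof is the covering argument used for kernel regression by Devroye and Wagner (1980).

**Lemma A.2 (Small denominators).** *Let $\mu$ be finite and nonzero, and let $u=G_v*\mu$. Suppose $H$ is smooth and $|\partial^\alpha H(y)|\le C_He^{-3|y|}$ for $|\alpha|\le d$. Then*

$$
\int w\,\frac{|H*\nu|}{u}\,d\mu\le C\,C_H\|\nu\| .
$$

*Proof.* On a unit cube $K$ we have $u\ge c\mu(K)$. So the measure $\mu/u$ gives mass at most $C$ to every unit cube. Define

$$
\varphi(y)=\int w(x)\operatorname{sign}\big((H*\nu)(x)\big)H(x-y)\,\frac{\mu(dx)}{u(x)} .
$$

Since $w(x)\le w(y)e^{2|x-y|}$, for $|\alpha|\le d$ we get

$$
|\partial^\alpha\varphi(y)|\le C_Hw(y)\int e^{-|x-y|}\frac{\mu(dx)}{u(x)}\le C\,C_Hw(y).
$$

By Fubini's theorem, the integral in the statement equals $\int\varphi\,d\nu$. ∎

**Lemma A.3 (Score stability).** *For finite nonzero $\mu$, $B$-spread $\lambda$ and $q>0$,*

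$$
\int w\,\psi_q\big(|S_v[\mu]-S_v[\lambda]|\big)\,d\mu\le C_q\|\mu-\lambda\| .
$$

*Proof.* Put $\nu=\mu-\lambda$, $u=G_v*\mu$ and $g=|S_v[\mu]-S_v[\lambda]|$. We have the identity

$$
u\,(S_v[\mu]-S_v[\lambda])=\nabla G_v*\nu-S_v[\lambda]\,(G_v*\nu).
$$

By Lemma A.1,

$$
ug\le C\big(|\nabla G_v*\nu|+|G_v*\nu|\big).\tag{6}
$$

Where $g\le1$, we have $u\psi_q(g)\le C_qug$.

Where $g>1$, set $H(y)=\exp\big(q\sqrt{1+|y|^2}/v\big)G_v(y)$. Jensen's inequality applied to (1) gives $ue^{q|S_v[\mu]|}\le H*\mu$. Hence

$$
u\psi_q(g)\le C_q\,H*\mu\le C_q\big(|H*\nu|+H*\lambda\big).
$$

Since $\lambda$ is spread and $g>1$,

$$
H*\lambda\le C_q\,G_v*\lambda\le C_q\big(ug+|G_v*\nu|\big).
$$

Combining the two cases with (6), we obtain at every point

$$
u\psi_q(g)\le C_q\big(|H*\nu|+|\nabla G_v*\nu|+|G_v*\nu|\big).
$$

Apply Lemma A.2 to $H$, to $G_v$, and to each component of $\nabla G_v$. ∎

### A.3 Comparing outputs

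**Theorem A.4 (Global stability).** *For finite nonzero $\mu$, $B$-spread $\lambda$ and $\gamma\ge0$,*

$$
|\Phi(\mu)-\gamma\Phi(\lambda)|\le C\|\mu-\gamma\lambda\| .
$$

*The constant does not depend on $\mu$ or $\gamma$. In particular, $\Phi(\mu)\le C\|\mu\|$.*

*Proof.* By (5) we may take $\gamma=1$. The case $\gamma=0$ then follows by letting $\gamma\downarrow0$.

*A transfer inequality.* Let $T$ be measurable, and let $U-\mathrm{id}$ be bounded with its derivatives up to order $d$. If $\varphi$ is admissible, then so is $(\varphi\circ U)/C$. Integrating $\nabla\varphi$ along a segment gives

$$
|\varphi(T(x))-\varphi(U(x))|\le Cw(x)\psi_2(|T(x)-U(x)|).
$$

Therefore

$$
\|T_\#\mu-U_\#\lambda\|\le C\|\mu-\lambda\|+C\int w\,\psi_2(|T-U|)\,d\mu .\tag{7}
$$

*One chain.* Let $T_l^\mu,T_l^\lambda$ be the maps after $l$ steps and $\mu_l,\lambda_l$ the corresponding measures. Put $\delta_l=|T_l^\mu-T_l^\lambda|$. We claim that, for every $q>0$,

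$$
\int w\,\psi_q(\delta_l)\,d\mu\le C_q\|\mu-\lambda\|.\tag{8}
$$

This is trivial for $l=0$. Assume it for $l$. Then (7) gives $\|\mu_l-\lambda_l\|\le C\|\mu-\lambda\|$.

Let $g(x)$ be the maximum of $|S_{v_r}[\mu_l]-S_{v_r}[\lambda_l]|$ at the point $T_l^\mu(x)$, over the heads of the next step. The reference scores are Lipschitz, so $\delta_{l+1}\le C_0\max(\delta_l,g)$.

On $\{g\le\delta_l\}$ we have $\psi_q(\delta_{l+1})\le\psi_{C_0q}(\delta_l)$, and the induction hypothesis applies.

On $\{g>\delta_l\}$ we have $|T_l^\mu(x)-x|\le C+g(x)$, so

$$
w\,\psi_q(\delta_{l+1})\le C(w\circ T_l^\mu)\,e^{2g}\psi_{C_0q}(g)\le C(w\circ T_l^\mu)\,\psi_{C_0q+2}(g).
$$

Apply Lemma A.3 to $(\mu_l,\lambda_l)$ and sum over the heads. The $\mu$-integral of the last expression is then at most $C_q\|\mu_l-\lambda_l\|$. This proves (8) for $l+1$.

*The scheme.* The difference $|Z^\mu-Z^\lambda|$ is at most $\sum_k|c_k|$ times the largest final discrepancy among the chains. Thus (7) and (8) give

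$$
\|Z^\mu_\#\mu-Z^\lambda_\#\lambda\|\le C\|\mu-\lambda\|.
$$

Finally, $G_1/C$ is admissible. ∎

### A.4 Sampling error

**Lemma A.5.** *Let $\mu=\mu_n^{x,h}$, and let $\bar\mu=\mathbb E\mu=f(x+hy)\,dy$. Then*

$$
\mathbb E\|\mu-\bar\mu\|^2\le\frac{C}{nh^d}\int w\,d\bar\mu .
$$

*Proof.* Take a smooth partition of unity $\chi(\cdot-k)$, $k\in\mathbb Z^d$, with $\chi$ compactly supported in $(-1,1)^d$. Put $K_k=k+[-1,1]^d$ and

$$
Y_k^2=\sum_{\xi\in\mathbb Z^d}(1+|\xi|^2)^{-d}\Big|\int_{K_k}e^{i\pi\xi\cdot y}\,(\mu-\bar\mu)(dy)\Big|^2 .
$$

For admissible $\varphi$, the function $\varphi\chi(\cdot-k)$ has periodic $H^d$ norm at most $Cw(k)$ on $K_k$. Expanding it in a Fourier series and applying Cauchy–Schwarz gives $\|\mu-\bar\mu\|\le C\sum_kw(k)Y_k$.

By independence, each squared integral in $Y_k^2$ has expectation at most $\bar\mu(K_k)/(nh^d)$. The weights in $\xi$ are summable, and so are the $w(k)$. A second application of Cauchy–Schwarz gives

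$$
\mathbb E\|\mu-\bar\mu\|^2\le C\sum_kw(k)\,\mathbb EY_k^2\le\frac{C}{nh^d}\sum_kw(k)\bar\mu(K_k)\le\frac{C}{nh^d}\int w\,d\bar\mu .\qquad∎
$$

## Appendix B. Small-bandwidth expansions

### B.1 Preliminaries

Call $g_t(x)$ a *smooth curve* if it is smooth on some $[0,t_0]\times\mathbb R^d$ and bounded with all its partial derivatives. Smooth curves are closed under sums, products and differentiation, and under reciprocals when bounded below. They are closed under $g_t\mapsto G_{vt}*g_t$, because

$$
\partial_t(G_{vt}*g_t)=G_{vt}*\big(\partial_tg_t+\tfrac v2\Delta g_t\big).
$$

Let $V$ be $t$ times a smooth vector-valued curve. For small $t$, the map $\mathrm{id}+V$ is a diffeomorphism whose inverse has the same form, by the contraction principle and the implicit function theorem. Composition with it preserves smooth curves. By the change-of-variables formula, so does push-forward, which also preserves a positive lower bound.

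Consequently, when a scheme is started from $p\in\mathcal R$ with $t=h^2$, all densities and displacements are smooth curves. Their bounds, and $t_0$, depend only on $d$, $A$ and the bounds on $p$. They have Taylor expansions at $t=0$ with uniform remainders. The coefficients are computed by the rules

$$
G_{vt}*g\sim\sum_j\frac{(vt\Delta/2)^j}{j!}g,\qquad g\circ(\mathrm{id}+V)\sim\sum_\alpha\frac{V^\alpha\partial^\alpha g}{\alpha!},\tag{9}
$$

$$
(\mathrm{id}+V)_\#\rho\sim\sum_\alpha\frac{(-1)^{|\alpha|}}{\alpha!}\partial^\alpha(\rho V^\alpha).\tag{10}
$$

To obtain (10), expand $\int\varphi(x+V)\rho\,dx$ for $\varphi\in C_c^\infty$ and integrate by parts. We never need these series to converge.

### B.2 Proof of Proposition 3.1

Let $\rho=p+O(t)$ be the density before step $l$. Put $\delta=t\bar a_l/2$ and $\beta=\frac14\sum_ra_{lr}v_{lr}$. By (9), the displacement of the step is

$$
\delta\nabla\log\rho+\beta t^2\nabla(\Delta\rho/\rho)+O(t^3).
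$$

By (10), the new density is

$$
\rho-\delta\Delta\rho-\beta t^2Q[\rho]+\frac{\delta^2}{2}\sum_{i,j}\partial_i\partial_j\Big(\frac{\partial_i\rho\,\partial_j\rho}{\rho}\Big)+O(t^3).
$$

We have $\partial_i\rho\,\partial_j\rho/\rho=\partial_i\partial_j\rho-\rho\,\partial_i\partial_j\log\rho$ and $\sum_{i,j}\partial_i\partial_j(\rho\,\partial_i\partial_j\log\rho)=D[\rho]$. The new density therefore equals

$$
\big(1-\delta\Delta+\tfrac12\delta^2\Delta^2\big)\rho-t^2\big(\beta Q[p]+\tfrac18\bar a_l^{\,2}D[p]\big)+O(t^3).
$$

Compose the steps and convolve with $G_t$. The linear operators multiply to $1+\kappa_1t\Delta+\frac12\kappa_1^2t^2\Delta^2$ up to $O(t^3)$, and the remaining $t^2$ terms add. ∎

### B.3 Proof of Proposition 3.2

Consider the iteration with $\rho_0=p$, $T_0=\mathrm{id}$ and

$$
T_{l+1}=T_l+\tfrac\tau2S_\tau[\rho_l]\circ T_l,\qquad \rho_{l+1}=\big(\mathrm{id}+\tfrac\tau2S_\tau[\rho_l]\big)_\#\rho_l .
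$$

The $k$th chain is the case $l=k$, $\tau=t/k$. Let $T_{l,j}$ and $\rho_{l,j}$ be the coefficients of $\tau^j$.

**Lemma B.1 (Polynomial dependence on depth).** *For $j\ge1$, $T_{l,j}$ and $\rho_{l,j}$ are polynomials in $l$ of degree at most $j$. They vanish at $l=0$, and their coefficients are smooth functions of $x$. The coefficient of $l^j$ in $\rho_{l,j}$ is $\bar\rho_j=(-\Delta/2)^jp/j!$.*

*Proof.* Since $\rho S_\tau[\rho]=\nabla\rho+O(\tau)$, the rules (9) and (10) give

$$
T_{l+1}-T_l=\tau F,\qquad \rho_{l+1}-\rho_l=-\tfrac\tau2\Delta\rho_l+\tau^2F'.
$$

Here $F$ and $F'$ are formal series in $\tau$ and $T_l-\mathrm{id}$. Their coefficients are fixed polynomials in $\rho_l$, $1/\rho_l$ and the derivatives of $\rho_l$.

Substitute the series for $T_l$ and $\rho_l$, expanding $1/\rho_l$ about $1/p$. For $i\ge1$, give weight $i$ to $T_{l,i}$, $\rho_{l,i}$ and their spatial derivatives. Each factor of weight $i$ comes with $\tau^i$, so

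$$
T_{l+1,j}-T_{l,j}=F_j,\qquad \rho_{l+1,j}-\rho_{l,j}=-\tfrac12\Delta\rho_{l,j-1}+F_j'.
$$

The expressions $F_j$ and $F'_j$ are polynomials of total weight at most $j-1$ and $j-2$ respectively, with $F_1'=0$. Their coefficients depend on $p$ but not on $l$.

By induction on $j$, both increments are polynomials in $l$ of degree at most $j-1$. Summing from zero proves the first claims. Comparing the coefficients of $l^{j-1}$ in the second identity gives $j\bar\rho_j=-\frac12\Delta\bar\rho_{j-1}$, with $\bar\rho_0=p$. ∎

The coefficient of $t^j$ in the map of the $k$th chain is $k^{-j}T_{k,j}$. By Lemma B.1, it is a polynomial in $1/k$ of degree at most $j-1$. Call its constant term $\bar T_j$. By (4),

$$
Z^p=\mathrm{id}+\sum_{j=1}^mt^j\bar T_j+O(t^{m+1}).
$$

By (10), the coefficient of $t^j$ in the push-forward of $p$ by $\mathrm{id}+\sum_it^iV_i$ is a fixed polynomial $\Pi_j$ in $V_1,\dots,V_j$ and their derivatives. Since $(T_k)_\#p=\rho_k$, for every integer $k\ge1$ we have

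$$
\Pi_j\big(k^{-1}T_{k,1},\dots,k^{-j}T_{k,j}\big)=k^{-j}\rho_{k,j}.
$$

Both sides are polynomials in $1/k$, so their constant terms agree: $\Pi_j(\bar T_1,\dots,\bar T_j)=\bar\rho_j$. This argument uses only Taylor coefficients, and remainder bounds are needed only for $k\le m$. We conclude that

$$
Z^p_\#p=\sum_{j=0}^m\frac{(-t\Delta/2)^j}{j!}p+O(t^{m+1}).
$$

Convolving with $G_t$ and using (9) gives $\Phi_h^{(m)}[p]=p+O(t^{m+1})$ for $t\le t_0$. For $t_0<t\le1$, the function $\Phi_h^{(m)}[p]$ is uniformly bounded by (5) and Lemma A.1, so we enlarge the constant. ∎

## Appendix C. Risk of the extrapolated estimator

### C.1 Proof of Theorem 4.1

Let $\mu$ and $\bar\mu$ be as in Lemma A.5, so that $\hat f_{m,h}(x)=\Phi(\mu)$. Put $\eta=Lh^s$. By (3),

$$
|p_\alpha|h^{|\alpha|}\le\eta^{|\alpha|/s}f(x)^{1-|\alpha|/s}\le f(x)+\eta,\qquad |f(x+hy)-P(hy)|\le\eta|y|^se^{|y|}.\tag{11}
$$

Hence $\int w\,d\bar\mu\le C(f(x)+\eta)$. By Lemma A.5, it suffices to prove the deterministic bound

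$$
|\Phi(\mu)-f(x)|\le C\|\mu-\bar\mu\|+C\eta .\tag{12}
$$

*Case $f(x)\le\eta$.* Theorem A.4 gives $\Phi(\mu)\le C\|\mu\|\le C\|\mu-\bar\mu\|+C\eta$, and (12) follows.

*Case $f(x)>\eta$.* Put $\varepsilon=(\eta/f(x))^{1/s}<1$. By (11), $P(hy)=f(x)\tilde P(\varepsilon y)$, where $\tilde P(0)=1$ and all coefficients of $\tilde P$ have absolute value at most one.

Fix a smooth cutoff $0\le\chi\le1$, depending only on $(d,s)$, that equals one near the origin. Take its support small enough that

$$
p=1+\chi\,(\tilde P-1)
$$

lies in $[\frac12,\frac32]$ for every such $\tilde P$. Then $p\in\mathcal R$, with bounds depending only on $(d,s)$. Also $|\tilde P(z)-p(z)|\le C|z|^s$, because the difference vanishes near zero and $\deg\tilde P<s$.

The measure $\lambda=p(\varepsilon y)\,dy$ is $C$-spread, and

$$
\|\bar\mu-f(x)\lambda\|\le\int w(y)\big(\eta|y|^se^{|y|}+Cf(x)\varepsilon^s|y|^s\big)dy\le C\eta .
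$$

By (5) and Proposition 3.2,

$$
f(x)\,|\Phi(\lambda)-1|=f(x)\,\big|\Phi_\varepsilon^{(m)}[p](0)-p(0)\big|\le Cf(x)\varepsilon^{2m+2}\le C\eta .
$$

Theorem A.4 with $\gamma=f(x)$ now gives (12). ∎

### C.2 Proof of Corollary 4.2

(i) Integrate Theorem 4.1 over $x$, using $L\le L^2+\sqrt L$. The MISE is at most $C(h^{2s}+(nh^d)^{-1})$. Taking square roots before integrating bounds the $L^1$ risk by $C(h^s+(nh^d)^{-1/2})$.

(ii) We use the classical hypercube construction. Fix a nonzero $g\in C_c^\infty$ with integral zero, supported in the unit ball, and put $h=n^{-1/(2s+d)}$. Consider

$$
f_\omega=G_1+ch^s\sum_{j=1}^J\omega_j\,g\big((\cdot-x_j)/h\big),\qquad\omega\in\{0,1\}^J,
$$

where the $J\asymp h^{-d}$ bumps have disjoint supports inside the unit ball.

For small $c$, these are densities bounded below on that ball. The perturbations have uniformly bounded $s$-Hölder norm and vanish outside it. So (3) holds with $L(x)=Ce^{-|x|}$.

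Neighbouring vertices have $\chi^2$-divergence $O(1/n)$. Their $L^1$ separation is of order $h^{s+d}$, and their squared $L^2$ separation is of order $h^{2s+d}$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) says that when neighbouring sample laws have bounded $\chi^2$-divergence, every estimator of $\omega$ has worst-case expected Hamming error at least $cJ$. The two risks are therefore at least $ch^s$ and $ch^{2s}$.

(iii) On the first half of the sample, compute the candidates $g_1,\dots,g_N$ corresponding to $1\le m\le\lceil\log n\rceil$ and dyadic $h\in[1/n,1]$. Let $\mu'$ be the empirical measure of the second half, and let $\mathcal Y$ be the family of sets $\{g_i>g_j\}$. Select the candidate $\hat g$ that minimizes $\max_{E\in\mathcal Y}|\int_Eg_i-\mu'(E)|$. The minimum-distance inequality (Devroye and Lugosi, 2001, Theorem 6.3) states that

$$
\|\hat g-f\|_1\le3\min_i\|g_i-f\|_1+4\max_{E\in\mathcal Y}\Big|\int_Ef-\mu'(E)\Big| .
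$$

By Hoeffding's inequality, the last term has expectation $O(\sqrt{\log(2N)/n})=o(n^{-s/(2s+d)})$. For large $n$, some candidate has $m=\lceil s/2\rceil$ and $h\asymp n^{-1/(2s+d)}$, and the bound from (i) applies to it. Smaller $n$ are absorbed in the constant. ∎

## Appendix D. The barrier for sequential schemes

Let $f$ be the mixture in Theorem 4.3 and $\Omega$ the closed unit ball. Fix $p\in\mathcal R$ that equals $f$ on the ball of radius two, and put $b_h=\Phi_h[p]-p$. All constants are uniform over $A$-bounded sequential schemes.

**Lemma D.1 (The bias cannot cancel).** *For small $h$, $\|b_h\|_{L^2(\Omega)}\ge ch^4$.*

*Proof.* We first show that $\Delta f$, $Q[f]$ and $D[f]$ are linearly independent on $\Omega$. They are real analytic, so a linear relation on $\Omega$ would hold on $\mathbb R^d$. With $\ell=\log f$, a nontrivial relation reads

$$
\operatorname{div}(f\nabla U)=0,\qquad U=\beta_1\ell+\beta_2\Delta\ell+\beta_3|\nabla\ell|^2,\qquad\beta\ne0 .
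$$

The function $U$ and its derivatives grow at most polynomially. Multiplying by $U$ and integrating by parts shows that $U$ is constant.

Now $\ell=-|x|^2/2+\log\cosh x_1+\text{const}$. Quadratic growth along the first axis forces $\beta_1=2\beta_3$. The derivative of $U$ along that axis is then

$$
2\operatorname{sech}^2(x_1)\,\big[-\beta_3x_1+(\beta_3-\beta_2)\tanh x_1\big].
$$

It vanishes identically only if $\beta_3=\beta_2=0$. Thus $\beta=0$, a contradiction.

By Proposition 3.1 and the equivalence of norms in three dimensions,

$$
\|b_h\|_{L^2(\Omega)}\ge c\big(|\kappa_1|h^2+\kappa_3h^4\big)-C\kappa_1^2h^4-Ch^6 .
$$

Since $\kappa_1$ is bounded, for small $h$ the term $C\kappa_1^2h^4$ is at most half of $c|\kappa_1|h^2$. If $|\kappa_1|\ge\frac14$, the claim follows. Otherwise $\sum_l\bar a_l\ge\frac12$, and Cauchy–Schwarz gives $\kappa_3\ge1/(32A)$. ∎

**Proof of Theorem 4.3.** Fix $x\in\Omega$. Put $N=nh^d$, $\mu=\mu_n^{x,h}$, $\lambda=p(x+hy)\,dy$ and $c_0=\frac12\min_\Omega f$. The measure $\lambda$ is $C$-spread. For small $h$,

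$$
\Phi(\lambda)=f(x)+b_h(x)\ge c_0 .
$$

We will choose $R$ and $M$ large, and then $h_0$ small. The constants $C$ below do not depend on $R$ or $M$.

*A local tilt.* Let $E$ be the ball of radius $Rh$ about $x$, and put $\pi_E=\int_Ef\le CR^dh^d$. We may assume $\pi_E\le\frac12$. For $|\theta|\le1$, let $\mathbb P_\theta$ be the law of a sample from

$$
f_\theta=\frac{(1+\theta\mathbf 1_E)f}{1+\theta\pi_E}.
$$

Then

$$
f_\theta\le4f,\qquad|f_\theta-(1+\theta)f|\le|\theta|(\mathbf 1_{E^c}+4\pi_E)f,\qquad\chi^2(f_\theta\|f)\le4\theta^2\pi_E .\tag{13}
$$

By Cauchy–Schwarz, every event $\mathcal E$ satisfies

$$
\mathbb P_0(\mathcal E)\ge\mathbb P_\theta(\mathcal E)^2(1+4\theta^2\pi_E)^{-n}\ge\mathbb P_\theta(\mathcal E)^2\exp(-CR^d\theta^2N).\tag{14}
$$

*Case $N\ge M^2$.* Take $|\theta|=M/\sqrt N$, with $\theta b_h(x)\ge0$. By (13), and because $p=f$ within distance one of $x$,

$$
\|\mathbb E_\theta\mu-(1+\theta)\lambda\|\le C|\theta|(e^{-R}+\pi_E)+Ce^{-1/h}.
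$$

By Lemma A.5 and Markov's inequality, $\|\mu-\mathbb E_\theta\mu\|\le C/\sqrt N$ with $\mathbb P_\theta$-probability at least $\frac12$. On that event, Theorem A.4 gives

$$
|\Phi(\mu)-(1+\theta)\Phi(\lambda)|\le C|\theta|\big(e^{-R}+\pi_E+M^{-1}\big)+Ce^{-1/h}.
$$

Choose $R$, $M$ and $h_0$ so that the first term on the right is at most $c_0|\theta|/2$. Then, on the same event,

$$
|\Phi(\mu)-f(x)|\ge|b_h(x)|+\tfrac12c_0|\theta|-Ce^{-1/h}.
$$

Since $\theta^2N=M^2$, (14) shows that the event has $\mathbb P_0$-probability bounded below by a positive constant. Hence

$$
\big(\mathbb E_0|\Phi(\mu)-f(x)|^2\big)^{1/2}\ge c\big(|b_h(x)|+N^{-1/2}\big)-Ce^{-1/h}.
$$

Take the $L^2(\Omega)$ norm in $x$ and apply Lemma D.1. After decreasing $h_0$, the MISE is at least

$$
c\big(h^8+(nh^d)^{-1}\big)\ge cn^{-8/(8+d)}.
$$

*Case $N<M^2$.* Take $\theta=-1$, so that $f_\theta$ vanishes on $E$. By Theorem A.4,

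$$
\mathbb E_\theta\Phi(\mu)\le C\,\mathbb E_\theta\int w\,d\mu\le Ce^{-R}\le c_0/2,
$$

provided $R$ was chosen large enough. Thus $\Phi(\mu)\le c_0$ with $\mathbb P_\theta$-probability at least $\frac12$. By (14), this event has $\mathbb P_0$-probability bounded below. On it, $|\Phi(\mu)-f(x)|\ge c_0$. Integrating over $\Omega$ bounds the MISE below by a positive constant. ∎
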